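# Finding Compact Sound Diagrams of Pairwise Integer Programs Without a Solver

Claude

*Autonomous unpublished manuscript*

**Abstract** A sound decision diagram stores all solutions of an integer program that lie within a tolerance of the optimum. We show that a small sound diagram can be found whenever one is promised to exist, for 0–1 programs whose constraints can be written on two variables each. Suppose that, for a given ordering of the $n$ variables, some sound diagram for relative tolerance $\delta\in(0,1]$ has width at most a given number $s$. When costs are nonnegative, as in vertex cover, we compute an optimal solution and a smallest sound diagram for relative tolerance $\delta/2$ in deterministic time $(ns)^{O(1/\delta)}$. This holds even at tolerances for which approximation is NP-hard. For set packing the time is $n^{O(\log(ns)/\delta)}$, and quasi-polynomial time is necessary under the randomized exponential time hypothesis. For fixed $\delta$, an optimal solution can be found in quasi-polynomial time even if the ordering is unknown. The main tool is a local-to-global theorem: after $O(\log(ns)/\delta)$ suitable variables are fixed to optimal values, the entire remaining feasible set has an exact diagram of width $s^{O(1/\delta)}$.

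**Keywords** decision diagrams · integer programming · near-optimal solutions · beyond worst-case analysis

## 1 Introduction

A modeler often wants to see the good alternatives to an optimal solution. Serra and Hooker [21] propose storing them in a *sound* decision diagram. Such a diagram contains every near-optimal solution, and it may also contain arbitrary points that are too expensive to be mistaken for one. They show how to shrink a sound diagram to minimum size and how to answer postoptimality queries from it. More broadly, they suggest that solving a model should mean converting it into a transparent structure of this kind.

This leaves open the cost of the conversion. Their construction first obtains the optimal value from a solver. It then carries out a search whose length is not bounded in terms of the final diagram. If a compact sound diagram exists, can it be found quickly?

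There are good reasons to expect that it cannot. Finding the diagram includes solving an NP-hard problem. The diagram describes only the near-optimal region, and reaching that region is also NP-hard in general. Outside it, the feasible set may be arbitrarily complicated.

We nonetheless obtain a positive answer for *pairwise* programs, in which every constraint involves at most two variables. The class includes vertex cover, weighted 2-satisfiability, and models with precedence and conflict constraints. It also includes set packing, and hence winner determination in combinatorial auctions, because a packing row is equivalent to a set of pairwise conflicts.

An example shows the mechanism. Take any graph $G$ on $m$ vertices, add a path on $4m$ new vertices, and join every vertex of $G$ to every vertex of the path. A minimum vertex cover has size $3m$, while a cover that omits a vertex of $G$ has size at least $4m$. The exponentially many covers within 25% of the optimum therefore have a sound diagram of width 2, which selects all of $G$ and checks the path. An exact diagram must also describe the covers of $G$ and can be exponentially large. Yet fixing one path variable to 0 removes all of this complexity.

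Our main theoretical result is that something similar always happens. Whenever a pairwise program has a narrow sound diagram at a fixed relative tolerance, fixing logarithmically many variables preserves an optimal solution and leaves a narrow *exact* diagram. These variables can be found by sampling. In particular, unless P = NP, no NP-hard family of vertex cover instances has polynomial-size sound diagrams, in the input ordering, at a tolerance of 1%.

After a review of related work, Section 3 introduces notation and Section 4 proves the structure theorem. Section 5 uses it to find an optimal solution, and Section 6 to build a smallest sound diagram. Section 7 treats unknown orderings and tree-shaped representations. Section 8 gives conditional lower bounds that explain the hypotheses and the running times.

## 2 Related Work

Sound diagrams originate with Hadžić and Hooker [11]. Serra and Hooker [21] proved that repeated sound reduction, together with the removal of useless nodes and arcs, gives a smallest one. The merging rule of Section 6 is a top-down form of their operation. What we add there is a way to carry it out without a solver. We know of no earlier algorithm for these problems whose running time is bounded in terms of the smallest sound diagram.

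Exact diagrams for stable sets can be built in time polynomial in their size by merging equal states [6], and Razgon [20] relates their size to induced matchings. Bergougnoux, Korhonen and Razgon [7] solve the stable set problem in quasi-polynomial time on graphs of small sim-width, without a decomposition. These results require the whole instance to be simple, whereas we constrain only its near-optimal solutions. We use both algorithms as subroutines.

Balcan, Blum and Gupta [4] showed, for clustering, that hardness of approximation can be bypassed when all near-optimal solutions are close to one target. For stable sets and vertex covers, related work assumes an optimum that survives large cost perturbations [2], or detects vertices that belong to every good approximate solution [8]. Our hypothesis allows exponentially many optimal solutions that are far apart.

Sampling a few variables and trying all their values is the exhaustive sampling of [3]. The fixed variables form a backdoor in the sense of [23], and they act much like the fingerprints of the container method [16]. The new step is to show that a sound diagram supplies a short list of sets that the sample needs to hit.

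## 3 Decision Diagrams for Pairwise Programs

We consider
$$z^*=\min\{cx \mid x\in S\},\qquad \emptyset\neq S\subseteq\{0,1\}^n,$$
where $n\ge2$, $c$ is integral, and $S$ is given by clauses with at most two literals. Any constraint on two binary variables can be written in this way. Whether a partial assignment extends to a member of $S$ is a 2-satisfiability problem and can be decided in polynomial time. Running times omit a factor polynomial in the input length.

A *decision diagram* $D$ is a layered graph with one root and one terminal. Arcs leaving layer $j$ are labeled with values of $x_j$, and arcs leaving the same node have different labels. The root–terminal paths represent a set $\mathrm{Sol}(D)$. The *width* is the largest number of nodes in a layer.

The diagram is *exact* if $\mathrm{Sol}(D)=S$. It is *sound for tolerance* $\Delta$ if
$$x\in\mathrm{Sol}(D)\iff x\in S\qquad\text{for all }x\in\{0,1\}^n\text{ with }cx\le z^*+\Delta. \tag{1}$$
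Let $W(\Delta)$ be the least width of such a diagram in the given ordering. It is nondecreasing in $\Delta$.

The *residual* of a prefix $p$ is the set of suffixes $y$ with $py\in S$. The reduced exact diagram has one node for each nonempty residual in each layer. The next two lemmas are standard.

**Lemma 1** *Given $w$, in time polynomial in $n$ and $w$ we can either build the reduced exact diagram of $S$ or find that its width exceeds $w$.*

*Proof* Let $p$ have a nonempty residual. A suffix belongs to it exactly when it satisfies the clauses on suffix variables and each of its individual values occurs in some member of the residual. The residual is therefore identified by at most $2n$ satisfiability tests. Build the layers in order, merge equal residuals, and stop if a layer exceeds $w$ nodes. □

Call 0 the *preferred* value of $x_i$ if $c_i\ge0$, and otherwise call 1 preferred. The *conflict graph* $G(S)$ has a vertex of weight $|c_i|$ for each variable that can take its preferred value. Two vertices are adjacent when no member of $S$ gives both their preferred values.

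**Lemma 2** *The preferred values on any stable set of $G(S)$ extend to a member of $S$. For a stable set of maximum weight, every such extension is optimal.*

*Proof* The coordinatewise majority of three solutions satisfies every two-literal clause. For a stable set $I$ with $|I|\ge3$, take by induction three solutions that serve $I$ minus three different elements. Their majority serves $I$. For the second claim, the variables with preferred values in any solution form a stable set, and the cost of the solution is a constant minus the weight of that set. □

We express tolerances as $\delta\rho$, where $0<\delta\le1$, in three settings:

- **(a)** $c$ is arbitrary and $\rho=\|c\|_1$.
- **(b)** $c\ge0$ and $\rho=z^*$, as in vertex cover.
- **(c)** $c\le0$ and $\rho=|z^*|$, as in set packing.

For a probability vector $\mu$, write $\mu(I)=\sum_{i\in I}\mu_i$ and $d_\mu(x,\bar x)=\mu(\{i\mid x_i\ne\bar x_i\})$.

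**Lemma 3**

*(i) Setting (b) reduces in polynomial time to setting (a), with $\delta$ halved, by fixing some variables to 0 and deleting their costs.*

*(ii) In settings (a) and (c), for every optimal $\bar x$ there is a probability vector $\mu$ such that $cx\le z^*+\rho\,d_\mu(x,\bar x)$ for all $x\in\{0,1\}^n$.*

*Proof* (i) By the theorem of Nemhauser and Trotter [17], one can compute in polynomial time a vertex set of $G(S)$ that contains a minimum-weight vertex cover and has at most twice its weight. Add the variables that equal 1 throughout $S$, and call the result $U$. By Lemma 2, $U$ contains the support of an optimal solution, and $\sum_{i\in U}c_i\le2z^*$.

Fix the other variables to 0 and set their costs to 0. The optimal value is unchanged, and the new cost vector $c'$ satisfies $(\delta/2)\|c'\|_1\le\delta z^*$. Imposing the same fixings on a sound diagram preserves (1) and does not increase its width.

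(ii) Take $\mu_i=|c_i|/\rho$ in (a) and $\mu_i=|c_i|\bar x_i/\rho$ in (c). If $\rho=0$, any $\mu$ works. □

## 4 From Sound Diagrams to Exact Diagrams

By Lemma 3, a sound diagram describes $S$ correctly on a weighted Hamming ball around an optimal solution. We show that this local information controls an entire subproblem. Throughout this section, fix $\bar x\in S$, a probability vector $\mu$, and a diagram $D$ of width at most $s$ such that
$$x\in\mathrm{Sol}(D)\iff x\in S\qquad\text{whenever }d_\mu(x,\bar x)\le\delta. \tag{2}$$

Complement variables so that $\bar x=0$, and identify each vector with its support. Every clause now forbids an element, forbids a pair, or says that one element implies another. Hence $S$ is closed under intersection.

If $v$ belongs to some member of $S$, let $\mathrm{cl}(v)$ be the smallest such member. Put $\mathrm{cl}(Q)=\bigcup_{v\in Q}\mathrm{cl}(v)$, and call $Q$ *closed* if $\mathrm{cl}(Q)=Q$. The form of the clauses shows that *every closed subset of a member of $S$ belongs to $S$*. In particular, if $Q\subseteq X\in S$, then $\mathrm{cl}(Q)\subseteq X$ and $\mathrm{cl}(Q)\in S$.

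Let $\eta=\delta/9$. Let $V$ be the set of elements $v$ for which $\mathrm{cl}(v)$ exists and $\mu(\mathrm{cl}(v))\le\eta$. Put $S_0=\{X\in S\mid X\subseteq V\}$, and call $X\in S_0$ *small* if $\mu(X)\le4\eta$.

For a cut position $j\in\{0,\dots,n\}$, write $L=\{1,\dots,j\}$ and $R=\{j+1,\dots,n\}$. For $X\in S_0$, define
$$\mathrm{Res}_j(X)=\{Y\subseteq R\mid (X\cap L)\cup Y\in S_0\}.$$

**Lemma 4** *For each $j$, the small sets have at most $s$ distinct residuals $\mathrm{Res}_j$.*

*Proof* By (2), every small set is represented in $D$. Suppose the paths of small sets $X$ and $X'$ reach the same node after $j$ arcs, but there is some $Y\in\mathrm{Res}_j(X)\setminus\mathrm{Res}_j(X')$. The set $(X'\cap L)\cup Y$ lies in $V$, so it must violate a clause of $S$. This clause cannot lie within $L$ or within $R$. It therefore has exactly one variable $v$ in $R$.

Let $Z=\mathrm{cl}\big((X\cap L)\cup(Y\cap\{v\})\big)$. This is a closed subset of $(X\cap L)\cup Y$, so $Z\in S$. It agrees with $X$ on $L$ and with $Y$ at $v$, and $\mu(Z)\le\mu(X)+\eta\le5\eta$. Thus $D$ represents $Z$ by a path through the common node.

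It follows that $D$ also represents $Z'=(X'\cap L)\cup(Z\cap R)$. Since $\mu(Z')\le9\eta=\delta$, condition (2) gives $Z'\in S$. But $Z'$ violates the clause. □

We next isolate a part of $X$ that can be read from its residual. Let $A_j(X)$ be the union of the members of $\mathrm{Res}_j(X)$. Their intersection is $\mathrm{cl}(X\cap L)\cap R$, because $\mathrm{cl}(X\cap L)$ is the smallest member of $S_0$ that agrees with $X$ on $L$. Define the *core*
$$K_j(X)=\big(\mathrm{cl}(X\cap L)\cap R\big)\ \cup\bigcup_{v\in A_j(X)}\big(\mathrm{cl}(v)\cap L\big).$$
The first part consists of later elements that the prefix forces. The second consists of earlier elements that some completion needs. The core is a subset of $X$, and it depends only on $\mathrm{Res}_j(X)$.

Let $\mathcal H$ consist of all closures $\mathrm{cl}(v)$ of measure greater than $\eta$, and all cores of small sets that have measure greater than $\eta$. By Lemma 4,
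$$|\mathcal H|\le n+(n+1)s\le3ns.$$
Let $T$ be any set that meets every member of $\mathcal H$, and let $S_T=\{X\in S\mid X\cap T=\emptyset\}$. A member of $S_T$ contains no member of $\mathcal H$. Therefore $S_T\subseteq S_0$, and
$$\mu(K_j(Z))\le\eta\qquad\text{for every small }Z\in S_T\text{ and every }j. \tag{3}$$

Inequality (3) concerns only small sets. We extend its reach by building sets one closure at a time. Each addition leaves the set small, and (3) then restores a stronger bound.

**Lemma 5** *Let $X\in S_T$.*

*(i) If $J$ is an interval of indices with $\mu(J\cap V)\le\eta$, then $\mu(\mathrm{cl}(Q))\le3\eta$ for every $Q\subseteq X\cap J$.*

*(ii) For every cut $j$ and every $Q\subseteq A_j(X)$, the set $Z_Q=\mathrm{cl}\big(\mathrm{cl}(Q)\cap L\big)$ is contained in $X$ and satisfies $\mu(Z_Q)\le\eta$.*

*Proof* Both parts use induction on $|Q|$, and both are trivial for $Q=\emptyset$.

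(i) Let $J=\{i+1,\dots,k\}$ and $Z=\mathrm{cl}(Q)\in S_T$. The induction hypothesis gives $\mu(Z)\le3\eta+\eta$, so $Z$ is small. Since $Q\subseteq A_i(Z)$, the elements of $Z$ before $J$ lie in $K_i(Z)$. Since $Q\subseteq Z\cap\{1,\dots,k\}$, the elements of $Z$ after $J$ lie in $K_k(Z)$. Hence
$$Z\subseteq K_i(Z)\cup(J\cap V)\cup K_k(Z),$$
and (3) gives $\mu(Z)\le3\eta$.

(ii) We have $\mathrm{cl}(Q)\cap L\subseteq X\cap L$. Thus $Z_Q\subseteq\mathrm{cl}(X\cap L)\subseteq X$, and $Z_Q\in S_T$. Also $Z_Q\subseteq\mathrm{cl}(Q)$, so $Z_Q\cap L=\mathrm{cl}(Q)\cap L$. For $v\in Q$ we have $Z_Q\subseteq Z_{Q\setminus\{v\}}\cup\mathrm{cl}(v)$. By induction $\mu(Z_Q)\le2\eta$, so $Z_Q$ is small.

For each $v\in Q$, choose $Y\in\mathrm{Res}_j(X)$ that contains $v$. Then $Z_Q\cup\mathrm{cl}(v)$ is a closed subset of $(X\cap L)\cup Y$, and it agrees with $Z_Q$ on $L$. Hence $v\in A_j(Z_Q)$. This shows that $Z_Q\cap L\subseteq K_j(Z_Q)$.

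Moreover, $Z_Q=\mathrm{cl}(Z_Q\cap L)$, so $Z_Q\cap R\subseteq K_j(Z_Q)$. Thus $Z_Q$ is its own core, and (3) gives $\mu(Z_Q)\le\eta$. □

**Theorem 1** *Let $S$ be pairwise, let $\bar x\in S$, and let a diagram of width at most $s$ satisfy (2). There is a family $\mathcal H$ of at most $3ns$ sets of indices, each of $\mu$-measure greater than $\delta/9$, with the following property. Whenever $T$ meets every member of $\mathcal H$, the set*
$$S_T=\{x\in S\mid x_i=\bar x_i\text{ for all }i\in T\}$$
*has an exact diagram of width at most $s^{19/\delta}$ in the same ordering. Some such $T$ has size $O(\log(ns)/\delta)$.*

*Proof* Take $\mathcal H$ as above. Partition $\{1,\dots,n\}$ from left to right into maximal intervals $J_1,\dots,J_q$ with $\mu(J_a\cap V)\le\eta$. This is possible because $\mu_v\le\eta$ for $v\in V$. Two consecutive intervals together have measure greater than $\eta$, so $q\le2/\eta+1\le19/\delta$.

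Fix a cut $j$ and any $X\in S_T$. With $A=A_j(X)$, put
$$X^a=Z_A\cup\mathrm{cl}(X\cap J_a),\qquad a=1,\dots,q.$$
These are closed subsets of $X$, and their union is $X$. By Lemma 5, they are small. We claim that
$$\mathrm{Res}_j(X)=\bigcap_{a=1}^q\mathrm{Res}_j(X^a). \tag{4}$$

Let $Y\in\mathrm{Res}_j(X)$. The set $(X^a\cap L)\cup Y$ is contained in $(X\cap L)\cup Y\in S_0$, so it suffices to show that it is closed. For each of its elements $u$, we have $\mathrm{cl}(u)\cap R\subseteq Y$. We also have $\mathrm{cl}(u)\cap L\subseteq X^a$. For $u\in X^a$ this holds because $X^a$ is closed. For $u\in Y\subseteq A$ it holds because $Z_A\subseteq X^a$. Hence $Y\in\mathrm{Res}_j(X^a)$.

Conversely, let $Y$ belong to the intersection. Then $(X\cap L)\cup Y$ lies in $V$ and satisfies all clauses within $L$ and within $R$. Any other clause has a single variable $u$ in $L$. Some $X^a$ agrees with $X$ at $u$, so this clause holds as well. This proves (4).

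By (4) and Lemma 4, the members of $S_T$ have at most $s^q$ residuals in $S_0$. Their residuals in $S_T$ are obtained by discarding the suffixes that meet $T$. This gives the width bound.

Finally, $t$ independent samples from $\mu$ miss some member of $\mathcal H$ with probability at most $3ns\,e^{-\delta t/9}$. This is less than 1 when $t>(9/\delta)\ln(3ns)$. □

## 5 Finding an Optimal Solution

Theorem 1 leads to an algorithm that needs no access to $D$, $\mathcal H$ or $z^*$. It takes an integer $t$ and a family $\mathcal T$ of index sets of size at most $t$.

> **Algorithm 1**
> 1. Find any feasible solution.
> 2. For every $T\in\mathcal T$ and every feasible assignment to the variables in $T$, apply Lemma 1 with $w=2^t$ to the resulting subproblem. If a diagram is obtained, compute a cheapest path in it.
> 3. Return the best solution found.

**Theorem 2** *Given a pairwise program, $s$ and $\delta$, one can deterministically compute a feasible solution that is optimal whenever $W(\delta\rho)\le s$. The time is $(ns)^{O(1/\delta)}$ in settings (a) and (b), and $n^{O(\log(ns)/\delta)}$ in setting (c).*

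*Proof* By Lemma 3(i), we need only consider (a) and (c). Fix an optimal $\bar x$ and the vector $\mu$ of Lemma 3(ii). A sound diagram for tolerance $\delta\rho$ then satisfies (2).

Let $t=\lceil C\log(ns)/\delta\rceil$ for a sufficiently large absolute constant $C$, so that $2^t\ge s^{19/\delta}$. Suppose some $T\in\mathcal T$ meets every member of $\mathcal H$. Then Algorithm 1 solves a subproblem that contains $\bar x$, and its output is optimal.

In setting (c), let $\mathcal T$ contain all sets of size at most $t$. Theorem 1 supplies a suitable member, and the time is $n^{O(t)}$.

In setting (a), the vector $\mu$ is known, and a smaller family suffices. We use two standard facts.

- For every square $N$ there is an explicit 8-regular multigraph on $N$ vertices whose nontrivial normalized eigenvalues have absolute value at most $\lambda=5\sqrt2/8<0.9$ [14, Section 8].
- In such a graph, a random walk with $t$ vertices and a uniform start avoids a set of density $\beta$ with probability at most $(1-(1-\lambda)\beta)^t$ [22, Chapter 4].

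Choose a square $N$ between $2n$ and $6n$. Label the vertices with indices so that each $i$ is used at least $\lceil n\mu_i\rceil$ times. Let $\mathcal T$ consist of the label sets of all $N8^{t-1}$ walks.

Each member of $\mathcal H$ labels at least a $\delta/54$ fraction of the vertices. A random walk therefore misses some member with probability at most $3ns(1-\delta/540)^t<1$. So $\mathcal T$ contains a suitable set, and the time is $2^{O(t)}=(ns)^{O(1/\delta)}$. □

The parameters $s$ and $\delta$ enter only through $t$. If they are unknown, we can run $t=1,2,\dots$ and keep the best solution. It becomes optimal within the stated time for every pair with $W(\delta\rho)\le s$. The parameters are needed only to know when to stop.

## 6 Algorithm for a Smallest Sound Diagram

We now build the diagram itself. To construct it for tolerance $\Delta$, we assume that a narrow diagram exists for a slightly larger tolerance.

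**Theorem 3** *Let a pairwise program, $\Delta\ge0$, $s$ and $\delta$ be given. Put $\sigma=\delta\rho$ in settings (a) and (c), and $\sigma=\delta(z^*+\Delta)$ in setting (b). If $W(\Delta+\sigma)\le s$, then within the time bounds of Theorem 2 we can construct a sound diagram for tolerance $\Delta$ that has the fewest nodes and the fewest arcs for the given ordering.*

In particular, $W(\delta\rho)\le s$ suffices for tolerance $\Delta=\delta\rho/2$, by applying the theorem with $\delta/3$ in place of $\delta$.

*Proof* Compute $z^*$ by Theorem 2, and let $B=z^*+\Delta$.

*Extension tests.* For any $B'\le B$, we can decide whether a partial assignment has a feasible extension of cost at most $B'$. If it has any feasible extension, impose it as unit clauses and run the algorithm of Theorem 2.

If the answer should be no, the solution returned costs more than $B'$. If it should be yes, the restricted optimum $z'$ lies in $[z^*,B]$. Deleting the inconsistent arcs from the promised diagram gives a diagram that is correct for the restricted program up to cost $B+\sigma\ge z'+\sigma$. In each setting, $\sigma$ is at least the tolerance that Theorem 2 requires of the restricted program. The solution returned is therefore optimal.

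*Merging tests.* Call a prefix *live* if it has a feasible extension of cost at most $B$. Write $c(p)$ for the cost of a partial assignment $p$. For live prefixes $p,q$ of equal length with $c(q)\le c(p)$, say that $q$ *absorbs* $p$ if
$$py\in S\iff qy\in S\qquad\text{for all suffixes }y\text{ with }c(p)+c(y)\le B.$$

Given $py\in S$, we have $qy\notin S$ exactly when a single value of $y$ violates a clause together with $q$. We can detect this by one extension test for $p$ with each such value. The opposite discrepancy is detected in the same way, with $p$ and $q$ exchanged and the bound $B-c(p)+c(q)\le B$. Thus $O(n)$ extension tests decide absorption.

*Construction.* Nodes are live prefixes, and the root is the empty prefix. To form the next layer, list all live extensions $p=ua$ of current nodes $u$ by one value $a$, in order of nondecreasing cost. If a node already in the new layer absorbs $p$, direct the arc from $u$ with label $a$ to that node. Otherwise create the node $p$ and direct the arc to it. In the last layer, the first node absorbs every other candidate and is the terminal.

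*Soundness.* Let $cx\le B$, and follow $x$ from the root. Suppose its first $j$ values lead to node $u$, and let $y$ be the rest of $x$. By induction and the definition of absorption, $c(u)+c(y)\le cx$, and $uy\in S$ if and only if $x\in S$. If the next arc is missing, the corresponding extension of $u$ is not live, so $x\notin S$. If we reach the terminal, which is a feasible solution, then $x\in S$.

*Minimum size.* In any other sound diagram $D'$ for tolerance $\Delta$, every live prefix leads to a node. If two of our nodes led to the same node of $D'$, then (1) would imply that the earlier absorbs the later. So our nodes map injectively into the corresponding layers of $D'$. Each of our arcs comes from a live extension, so the arcs map injectively as well.

Our width is consequently at most $W(\Delta)\le s$, and the construction uses $O(n^2s^2)$ extension tests. □

The result carries over to general integer variables.

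**Corollary 1** *In settings (b) and (c), Theorems 2 and 3 hold for integer programs with domains $\{0,\dots,d\}$ and at most two variables per inequality, with $n$ replaced by $nd$ in the time bounds.*

*Proof* As in [13], encode $x_j$ by $d$ consecutive bits that indicate $x_j\ge1,\dots,x_j\ge d$, linked by implications. The points that violate a two-variable inequality form a union of quadrants, each of which is excluded by a clause on at most two bits. Each bit receives cost $c_j$.

A diagram of width $s$ becomes a binary diagram of width at most $2s$. While it reads ones in a block, it remembers the node at which it entered the block. After the first zero, it remembers the successor node and accepts only zeros. Theorem 2 therefore applies and supplies the extension tests. The rest of the proof of Theorem 3 applies to any finite domains, with a number of tests polynomial in $n$, $d$ and $s$. □

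## 7 Unknown Variable Orderings

A compact representation may exist only in an ordering that we do not know, or only in a more general form. In that case we can still find an optimal solution.

A *rectangle* for a partition $(L,R)$ of the variables is the product of a set of assignments to $L$ and a set of assignments to $R$. Call $\mathcal D\subseteq\{0,1\}^n$ *$s$-structured* if there is a tree of maximum degree 3, with the variables as its leaves, such that $\mathcal D$ is a union of at most $s$ rectangles for the partition defined by each edge.

A diagram of width at most $s$ in any ordering, with $s\ge2$, defines such a set. This remains true if arcs leaving a node may share a label. Structured decomposable circuits also define such sets, with $s$ polynomial in their size [18].

A graph has *sim-width* less than $k$ if its vertices are the leaves of such a tree and, for the partition defined by any edge, there is no induced matching of $k$ crossing edges. We use the following result [7, Theorems 3 and 4]. Given only a weighted graph and $k$, in time $n^{O(k\log^2n)}$ one can find a maximum-weight stable set or conclude that the sim-width is at least $k$.

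**Theorem 4** *Let a pairwise program, $s\ge2$ and $\delta$ be given, in any of the three settings. Suppose some $s$-structured set agrees with $S$ on all points of cost at most $z^*+\delta\rho$. Without knowing the set or its tree, we can find an optimal solution in time*
$$n^{O(\log s\,\log n\,(\log n+1/\delta))}.$$

*Proof* Fixing variables preserves rectangle covers. By Lemma 3, we may therefore assume that the structured set $\mathcal D$ agrees with $S$ whenever $d_\mu(x,\bar x)\le\delta$, where $\bar x$ is optimal. Use the set notation of Section 4.

Let $k=\lfloor\log_2s\rfloor+1$. Sampling from $\mu$ shows that some set $T$ of size $O(k\log n/\delta)$ meets every closure $\mathrm{cl}(v)$ of measure greater than $\delta/(2k)$. We show that $G(S_T)$ has sim-width less than $k$, using the tree of $\mathcal D$ restricted to the vertices of this graph.

Suppose $u_1v_1,\dots,u_kv_k$ is an induced matching with every $u_a\in L$ and $v_a\in R$, where $(L,R)$ comes from an edge of the tree. For each $A\subseteq\{1,\dots,k\}$, the set
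$$I_A=\{u_a\mid a\in A\}\cup\{v_a\mid a\notin A\}$$
is stable. By Lemma 2, some $X\in S_T$ gives its members their preferred values. So does $X_A=\mathrm{cl}(X\cap I_A)\in S_T$, and $\mu(X_A)\le\delta/2$. Hence $X_A\in\mathcal D$.

Since $2^k>s$, there are $A\neq A'$ with $X_A$ and $X_{A'}$ in a common rectangle. We may suppose that $a\in A\setminus A'$. The set $(X_A\cap L)\cup(X_{A'}\cap R)$ lies in $\mathcal D$, has measure at most $\delta$, and avoids $T$. It is therefore in $S_T$. But it gives preferred values to the adjacent vertices $u_a$ and $v_a$, a contradiction.

Now try every feasible assignment to every set of $O(k\log n/\delta)$ variables. Apply the algorithm of [7] to each resulting conflict graph, extend the stable sets found by Lemma 2, and return the best solution. □

## 8 Limits

The randomized exponential time hypothesis (rETH) states that 3-satisfiability has no randomized algorithm whose time is subexponential in the number of variables. By isolation [9] and sparsification [15], it implies the following.

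> **(U)** Satisfiability of a 3-CNF formula with $M$ clauses and at most one satisfying assignment cannot be decided in randomized time $2^{o(M)}$.

We first show that the quasi-polynomial bound for set packing is nearly optimal, already at width 1. The proof combines blocks of size $\sqrt M$ [1], row–column encodings [19], vanishing polynomials [5], and the consistency graph of [10]. We arrange these so that every near-optimal packing is a subset of the optimal one.

**Theorem 5** *Under rETH, no algorithm finds an optimal solution of every unit-weight set packing instance with $W(|z^*|/4)=1$ in time $n^{o(\log n/(\log\log n)^2)}$.*

*Proof* Take a formula as in (U). Replace each variable by one copy per occurrence, tied together by a cycle of implications. This preserves the number of solutions and leaves $O(M)$ variables, each in at most three clauses.

*An array.* Let $k=\lceil\sqrt M\rceil$. Greedily color the variables with seven colors so that variables in a common clause have different colors. Split the color classes into $O(k)$ *groups* of at most $k$ variables. Each clause touches a common group with at most $9k$ other clauses. We can therefore divide the clauses into at most $9k+1$ *batches* so that no two clauses in a batch touch the same group.

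Choose $K=O(k)$ at least as large as the number of groups and the number of batches. In a $K\times K$ array, let cell $(i,j)$ stand for the unique variable of group $i$ that occurs in batch $j$, if there is one.

Give row $i$ one equation $g_{it}=0$ for each of its cells $t$. It requires an unused cell to be 0, the first cell of a variable to satisfy $X^2=X$, and a later cell of a variable to equal the first. Give column $j$ equations $h_{jt}=0$ that express its at most $K$ clauses, padded with zero polynomials to $K$ equations. All these polynomials have degree at most 3. Over any field, the arrays that satisfy the equations correspond bijectively to the satisfying assignments.

*An encoding.* Take a prime $p$ with $8K<p\le16K$, and let $I=\{1,\dots,K\}\subset\mathbb F_p$. Let $\lambda_1,\dots,\lambda_K$ be the Lagrange basis polynomials for $I$, and let $Z(a)=\prod_{i\in I}(a-i)$.

A *table* is a triple $F_0,F_1,F_2\in\mathbb F_p[a,b]$ whose degrees in $(a,b)$ are less than $(K,K)$, $(3K,K)$ and $(K,3K)$, respectively. It is *valid* if the following identities hold for every $t\in I$:
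$$\sum_{i\in I}\lambda_i(a)\,g_{it}\big(F_0(a,1),\dots,F_0(a,K)\big)=Z(a)F_1(a,t), \tag{5}$$
$$\sum_{j\in I}\lambda_j(b)\,h_{jt}\big(F_0(1,b),\dots,F_0(K,b)\big)=Z(b)F_2(t,b). \tag{6}$$
Both sides of each identity have degree less than $4K$.

In a valid table, the values of $F_0$ on $I\times I$ satisfy the array equations. Conversely, a satisfying array determines $F_0$ by interpolation, and then determines $F_1$ and $F_2$ by division and interpolation. So there is exactly one valid table if the formula is satisfiable, and none otherwise.

*The packing instance.* A *row view* at $a\in\mathbb F_p$ is a triple of polynomials in $b$, of degrees less than $K$, $K$ and $3K$, that satisfies (5) at $a$ for all $t$. Define column views symmetrically, using (6). Two different views of the same row or the same column conflict. A row view at $a$ conflicts with a column view at $b$ if their values at $(a,b)$ differ.

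The problem is to select as many views as possible without a conflict. It has $n\le2p^{5K+1}$ variables and can be written down in time $2^{O(K\log K)}$.

A packing of at least $3p/2$ views includes at least $p/2>4K$ rows and at least $p/2$ columns. Consider one component of the triples, with degree bounds $(d_1,d_2)$, and interpolate a bivariate polynomial through $d_1$ selected rows. It agrees with every selected column at $d_1$ points, and hence everywhere on that column. It then agrees with every selected row at $d_2$ or more points, and hence everywhere on that row.

All selected views thus come from one table. This table satisfies (5) and (6) at more than $4K$ points each, so it is valid.

If the formula is unsatisfiable, every packing therefore has fewer than $3p/2$ views. If it is satisfiable, the optimum consists of the $2p$ views of the valid table, and every packing with at least $3p/2$ views is a subset of it. The diagram that represents all subsets of the optimum has width 1 and is sound for tolerance $|z^*|/4$.

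Run the supposed algorithm for its allotted time and check its output. This decides satisfiability. Since $\log n/\log\log n=O(K)$, the time is $2^{o(K^2)}=2^{o(M)}$, contrary to (U). □

The dependence on $\delta$ and the restriction to pairwise constraints are also needed.

**Proposition 1** *Assume rETH.*

*(i) The bound of Theorem 2 in setting (b) cannot be replaced by $2^{o(1/\delta)}(ns)^{O(1)}$.*

*(ii) Programs with three variables per constraint cannot be solved in time $2^{o(n)}$, even if they have an exact diagram of width 1.*

*(iii) Unit-cost covering programs with coefficients in $\{2,3\}$ cannot be solved in time $2^{o(n)}$, even if they have an exact diagram of width at most $n+2$.*

*Proof* Part (ii) follows directly from (U). For the others, form a graph with one vertex for each satisfying assignment of each clause, and join inconsistent assignments. It has $n\le7M$ vertices, and we may assume that it has an edge. Every vertex cover has size at least $k=n-M$, and the covers of size $k$ correspond bijectively to the solutions of the formula.

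For (i), take $\delta=1/(2n)$. When the formula is satisfiable, the only cover within tolerance is the unique optimal one, so $s=1$ suffices.

For (iii), impose $2\sum_ix_i+x_u+x_v\ge2k+1$ for every edge $uv$. The feasible points are all vectors with more than $k$ ones, together with the cover of size $k$ if it exists. A diagram needs only to count ones and to keep one additional node per layer for that cover. □

Finally, Theorem 2 finds an optimum but relies on the promised bound to know that it has done so. This cannot be avoided.

**Theorem 6** *Unless P = NP, no algorithm returns a minimum vertex cover of every graph and halts in time polynomial in $n$ and $W(z^*/20)$.*

*Proof* It is NP-hard to distinguish $m$-vertex graphs $G$ with stability number at least $0.24m$ from those with stability number at most $0.13m$ [12]. By taking five disjoint copies, we may assume that 5 divides $m$. Add $m/5$ pairwise nonadjacent vertices, each joined to all of $G$.

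In the first case, $z^*\le0.96m$. In the second, $z^*=m$, and every cover that omits a vertex of $G$ has size at least $1.07m$. The diagram that selects all of $G$ and leaves the new vertices free then shows that $W(z^*/20)=1$.

In the second case, the algorithm must therefore halt within a fixed polynomial time and return a cover of size $m$. In the first case it cannot return such a cover. Running it for that amount of time distinguishes the two cases. □

## 9 Conclusion

For pairwise integer programs, a narrow sound diagram at a fixed relative tolerance forces a narrow exact diagram after a few variables are fixed. Given a bound on the width, this lets us pass from the constraints to an optimal solution and a smallest sound diagram, at a slightly smaller tolerance, without calling a solver. The time is polynomial for nonnegative costs and quasi-polynomial for set packing. Under rETH, this difference is unavoidable.

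The constants in our exponents are large, and we make no claim about computational performance. We do not know whether the polynomial bound survives when the ordering is unknown. Nor do we know whether a quasi-polynomial analogue of Theorem 2 holds for set covering with three variables per row, since the hard instances of Proposition 1 use either nonmonotone constraints or dense rows.
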